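# An elementary proof of the Kharin–Zhuk risk asymptotics for clustering with dependent class numbers

Claude

*Autonomous unpublished manuscript*

Kharin and Zhuk (1995) stated an asymptotic formula for the conditional risk of optimal clustering when the class numbers are dependent and the number of classes grows. We prove it by showing that both of its sides tend to 1, using Chebyshev's inequality, a counting argument and the intermediate value theorem. The classes are fixed Gaussian classes at bounded distances, and the original condition on the prior is taken for all sequences of classification vectors. The formula contains a root of an auxiliary equation. We show that a correct root exists and determine exactly which roots are correct, since some are not. The proof extends to Markov priors with bounded probability ratios. If the log-ratios of the prior are only $O(n)$, the formula holds for most true classification vectors, but it can fail for individual ones.

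**Keywords:** clustering, dependent class numbers, conditional risk, Fisher model.

## 1. Introduction. Model and earlier results

Let $\mu_1,\mu_2,\ldots\in R^N$ be fixed distinct vectors and let $\Sigma$ be a non-singular covariance matrix. The $i$-th class has the Gaussian density $q_i$ with mean $\mu_i$ and covariance matrix $\Sigma$. The interclass distances are

$$\Delta_{ij}=\sqrt{(\mu_i-\mu_j)^T\Sigma^{-1}(\mu_i-\mu_j)}.$$

A sample $X=(x_1,\ldots,x_n)$ is drawn from the classes with numbers in $S=\{1,\ldots,L\}$, where $L=L(n)\ge2$.

MODEL 1.1 *The true classification vector $D^o=(d_1^o,\ldots,d_n^o)$ has a known distribution $P(D)=P_n(D)>0$, $D\in S^n$. Given $D^o$, the observations are independent and $x_t$ has density $q_{d_t^o}$.*

A decision rule $\hat D=\hat D(X)\in S^n$ has the conditional and unconditional risks

$$r_{D^o}=P\{\hat D\ne D^o\mid D^o\},\qquad r=\sum_{D^o\in S^n}P(D^o)\,r_{D^o}.$$

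Kharin and Zhuk (1995) wrote down the rule that minimizes $r$ (their Theorem 2.1). It is the classical maximum a posteriori rule, known for Markov priors as the Viterbi alignment (see Kuljus and Lember 2010). Their main result on its risk is an asymptotic formula for $r_{D^o}$ (their Theorem 2.2), which is the subject of this paper. The only earlier proof known to us is their sketch. It expresses $r_{D^o}$ through the maximum of $L^n$ dependent Gaussian variables and then refers to the extreme value theory of Leadbetter, Lindgren and Rootzén (1983).

The proof in Section 2 needs no extreme value theory. Its first step exhibits a vector that scores higher than the true one. This is a standard way to rule out exact recovery (see, e.g., Wu, Xu and Yu 2021, Section 4.2), and the variables $\xi_t$ used for it appear in the proof of Theorem 2.3 of Kharin and Zhuk (1995). Sections 3 and 4 treat wider classes of priors.

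The original statement leaves its quantifiers and the choice of a root implicit. We make both explicit in Section 2. Section 5 shows that the statement is false under three more permissive readings.

## 2. Risk of the optimal decision rule under general dependence

Introduce the score

$$\Lambda(D)=\ln P(D)+\sum_{t=1}^n\ln q_{d_t}(x_t).$$

For completeness we begin with the textbook argument for the optimal rule.

THEOREM 2.1 *The risk $r$ is minimized by the rule*

$$\hat D=\arg\max_{D\in S^n}\Lambda(D). \tag{1}$$

*Proof.* Every rule satisfies

$$1-r=\int e^{\Lambda(\hat D(X))}\,dX\le\int\max_D e^{\Lambda(D)}\,dX, \tag{2}$$

and (1) gives equality. The form of the densities plays no role here. ■

From now on $\hat D$ is the rule (1), and a true vector $D^o\in S^n$ is given for each $n$. The conditions of Kharin and Zhuk are as follows.

$C_1$) $L(n)\to\infty$ as $n\to\infty$.

$C_2$) The distances are bounded: $\Delta_{ij}\le\Delta<\infty$ for all $i,j$.

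$C_3$) The limit of $n^{-1}\ln(P(D)/P(D'))$ exists and is finite for all $D,D'\in S^n$. Since $S^n$ changes with $n$, this is understood for all sequences $D=D_n$, $D'=D'_n$.

Condition $C_3$ implies

$$\rho_n:=\max_{D\in S^n}\Big|\ln\frac{P(D)}{P(D^o)}\Big|=o(n). \tag{3}$$

Indeed, take $D'=D^o$ and let $D$ attain the maximum. Replacing $D$ by $D^o$ for odd $n$ gives another convergent sequence, with the same even terms and with zero odd terms. Hence the limit is 0.

The asymptotic formula is built from the quantities

$$a=\sqrt{2n\ln L},\qquad a^*=a-\frac{\ln n+\ln\ln L}{2a}=a-\frac{\ln(a^2/2)}{2a}=a+o(1),$$

$$s_D^2=\sum_{t=1}^n\Delta^2_{d_t^o,d_t},\qquad m_D=\frac1{s_D}\ln\frac{P(D)}{P(D^o)}-\frac{s_D}2\quad(D\ne D^o),\qquad \beta=\max_{D\ne D^o}|m_D|,$$

$$F(m)=\frac1{L^n-1}\sum_{D\ne D^o}\exp\Big(a^*(m_D-m)-\tfrac12(m_D-m)^2\Big). \tag{4}$$

Call a sequence $m_n^*$ an *admissible root* if $F(m_n^*)\to1$ and $|m_n^*|\le\beta$. The original paper divides by $L^n$ in (4), which gives the same admissible roots. Since $L^{2n}=e^{a^2}$, its approximation to the risk is

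$$\tilde r_{D^o}=1-\exp\Big(-\frac{L^{2n}e^{am_n^*}}{\sqrt{2\pi}\,a}\Big)=1-\exp\Big(-\frac{e^{a(a+m_n^*)}}{\sqrt{2\pi}\,a}\Big). \tag{5}$$

THEOREM 2.2 *In Model 1.1 let $C_1$–$C_3$ hold. Then $r_{D^o}\to1$, and there is an admissible root for which*

$$r_{D^o}/\tilde r_{D^o}\to1,\qquad n\to\infty. \tag{6}$$

*An arbitrary admissible root satisfies (6) if and only if $m_n^*>-a$ for all large $n$.*

*Proof.* Put $\delta=\Delta_{12}/2>0$. By the triangle inequality, for each $t$ we can choose $e_t\in\{1,2\}$ so that $\sigma_t=\Delta_{d_t^o,e_t}$ lies in $[\delta,\Delta]$.

1\) *The risk tends to 1.* Given $D^o$, the variables

$$\xi_t=\ln\frac{q_{e_t}(x_t)}{q_{d_t^o}(x_t)},\qquad t=1,\ldots,n,$$

are independent and normal, with means $-\sigma_t^2/2$ and variances $\sigma_t^2$. Each exceeds 1 with probability at least $p=\Phi(-\Delta/2-1/\delta)>0$, where $\Phi$ is the standard normal distribution function. By Chebyshev's inequality, with probability at least $1-1/(p^2n)$ there are at least $pn/2$ indices with $\xi_t>1$. Replacing $d_t^o$ by $e_t$ at these indices raises the score by at least $pn/2-\rho_n$. By (3) this is positive for large $n$, and then $\hat D\ne D^o$.

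2\) *$F\to\infty$ uniformly on $[-a,-a/2]$.* Consider the vectors $D$ with $d_t=e_t$ for all $t\le n/2$. They supply a fraction at least $L^{-n/2}=e^{-a^2/4}$ of the terms in (4). Each has $\delta^2\lfloor n/2\rfloor\le s_D^2\le\Delta^2n$. So, uniformly over these vectors,

$$|m_D|\le\frac{\rho_n}{\delta\sqrt{\lfloor n/2\rfloor}}+\frac{\Delta\sqrt n}2=O(\sqrt n)=o(a),$$

where the last equality is $C_1$. At $m=-ua$ with $1/2\le u\le1$, their exponents in (4) therefore equal $a^2(u-u^2/2+o(1))$. As $u-u^2/2\ge3/8$, we get

$$F(m)\ge\exp\big(a^2(\tfrac38-\tfrac14+o(1))\big)\to\infty.$$

3\) *There is an admissible root with $m_n^*\ge-a/2$.* Let $n$ be large and put $b=\min\{\beta,a/2\}$. The function $a^*y-y^2/2$ is nonpositive for $y\le0$ and nonnegative for $0\le y\le2a^*$. The first fact gives $F(\beta)\le1$. If $b=\beta$, the second gives $F(-b)\ge1$, because $0\le m_D+\beta\le a\le2a^*$. If $b=a/2$, step 2 gives $F(-b)\ge1$. By continuity, $F$ takes the value 1 on $[-b,\beta]$.

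4\) *The limit of (5).* Let $m_n^*$ be admissible. If $m_n^*>-a$ for all large $n$, then step 2 forces $m_n^*>-a/2$ for all large $n$. Thus

$$\tilde r_{D^o}\ge1-\exp\Big(-\frac{e^{a^2/2}}{\sqrt{2\pi}\,a}\Big)\to1,$$

and (6) follows from step 1. If instead $m_n^*\le-a$ along a subsequence, then $\tilde r_{D^o}\le1/(\sqrt{2\pi}\,a)\to0$ along it, and (6) fails. ■

COROLLARY 2.1 *Under the conditions of Theorem 2.2, if $\beta<a$ for all large $n$, then (6) holds for every admissible root.*

Note that the proof needs the classes to be fixed only to keep $\delta$ away from zero. The distinct means, the matrix $\Sigma$ and the dimension $N$ may therefore depend on $n$, provided $\max_{i,j\in S}\Delta_{ij}$ stays between two positive constants.

Note also that steps 2 and 3 use only $\rho_n=O(n)$. This gives the following statement.

COROLLARY 2.2 *Let $C_1$ and $C_2$ hold. If $\rho_n=O(n)$ and $r_{D^o}\to1$, then all conclusions of Theorem 2.2 hold.*

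## 3. The case of a Markov chain of class numbers

Let $P(D)=\pi_{d_1}\prod_{t<n}p_{d_t,d_{t+1}}$, where the initial and transition probabilities may depend on $n$. Such a prior need not satisfy (3).

THEOREM 3.1 *Let $C_1$ and $C_2$ hold. Suppose that $\pi_i/\pi_j\le e^c$ and $p_{ij}/p_{kl}\le e^c$ for all $i,j,k,l\in S$, with $c$ independent of $n$. Then the conclusions of Theorem 2.2 hold for every sequence $D^o$.*

*Proof.* Clearly $\rho_n\le cn$. As in Theorems 2.3 and 3.2 of Kharin and Zhuk (1995), change one coordinate at a time. Replacing $d_t^o$ by $e_t$ affects at most two factors of $P(D^o)$, so it changes the score by at least $\xi_t-2c$. Hence $\hat D=D^o$ requires $\xi_t\le2c$ for all $t$, and

$$1-r_{D^o}\le\big(\Phi(\Delta/2+2c/\delta)\big)^n\to0.$$

Corollary 2.2 completes the proof. ■

## 4. The case of a weaker condition on the prior

One might take $C_3$ to mean only boundedness: for a constant $c$,

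$$\Big|\frac1n\ln\frac{P(D)}{P(D')}\Big|\le c,\qquad D,D'\in S^n. \tag{7}$$

Then (6) can fail for a particular $D^o$ (Example 5.1). The exceptional vectors, however, have vanishing prior probability. The estimate below is a form of the known chi-square bound for multiple testing (see Guntuboyina 2011).

THEOREM 4.1 *Let $C_1$, $C_2$ and (7) hold, and put $\varepsilon_n=(e^{c+\Delta^2/2}/\sqrt L)^{n/2}$, so that $\varepsilon_n\to0$. There are sets $G_n\subseteq S^n$ of prior probability at least $1-\varepsilon_n$ such that the conclusions of Theorem 2.2 hold for every sequence $D^o\in G_n$.*

*Proof.* The Cauchy–Schwarz inequality and the identity $\int q_i^2/q_1\,dx=e^{\Delta_{1i}^2}$ give

$$\int\max_{i\in S}q_i\,dx\le\Big(\sum_{i\in S}\int\frac{q_i^2}{q_1}\,dx\Big)^{1/2}\le\sqrt L\,e^{\Delta^2/2}.$$

By (7), $P(D)\le e^{cn}L^{-n}$ for all $D$. Therefore (2) yields

$$\sum_{D^o}P(D^o)(1-r_{D^o})=1-r\le e^{cn}L^{-n}\big(\sqrt L\,e^{\Delta^2/2}\big)^n=\varepsilon_n^2.$$

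By Markov's inequality, the set $G_n=\{D^o:1-r_{D^o}\le\varepsilon_n\}$ has probability at least $1-\varepsilon_n$. Corollary 2.2 applies to every sequence $D^o\in G_n$. ■

## 5. Readings under which the formula fails

In both examples $N=1$, $\Sigma=1$, $D^o=(1,\ldots,1)$, and

$$\mu_1=0,\qquad\mu_i=h(1+1/i)\quad(i\ge2),\qquad0<h\le1.$$

Thus $C_2$ holds, and $h\le s_D\le\frac32h\sqrt n$ for $D\ne D^o$.

EXAMPLE 5.1 Let $L=2^{n^2}$ and $P(D)=e^{-2hn}P(D^o)$ for all $D\ne D^o$. Then

$$\max_{D\ne D^o}\Lambda(D)-\Lambda(D^o)\le\tfrac32h\sum_{t=1}^n|x_t|-2hn.$$

The $x_t$ are standard normal, so $E|x_t|<1$ and the law of large numbers gives $r_{D^o}\to0$. On the other hand, $\beta\le2n+\sqrt n=o(a)$. Admissible roots exist by the case $b=\beta$ of step 3, and by (5) all of them give $\tilde r_{D^o}\to1$. So (6) fails for every admissible root. Two choices of $h$ are of interest.

1\) For $h=1$ the classes are fixed and (7) holds. The limits in $C_3$ also exist whenever $D$ and $D'$ are initial segments of two fixed infinite sequences. Neither of these weaker versions of $C_3$ is therefore sufficient for (6).

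2\) For $h=1/n$ the conditions $C_1$–$C_3$ hold as stated in Section 2, but the classes merge as $n\to\infty$. Hence the means cannot be allowed to depend on $n$ without restriction.

EXAMPLE 5.2 Let $h=1$, $L=n$ and $D'=(2,1,\ldots,1)$. Let $P(D')=\exp(-n^{3/4})P(D^o)$, and let $P(D)=P(D^o)$ for all other $D$. All conditions of Theorem 2.2 hold. For large $n$ we have $m_{D'}\le-\frac23n^{3/4}<-3a$, so $\beta>3a$. The remaining $m_D$ are $O(\sqrt n)$. Consequently

$$F(-3a)\le\frac1{L^n-1}+\exp\big(a^2(3-\tfrac92+o(1))\big)\to0,$$

while $F(-a)\to\infty$ by step 2. So there is an admissible root in $(-3a,-a)$, and for it $r_{D^o}/\tilde r_{D^o}\to\infty$. The original requirement $|m_n^*|\le\beta$ thus does not by itself select a correct root, and the condition $m_n^*>-a$ cannot be omitted.
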